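# Additive Networks of Chen-Fliess Series: Exact Growth Constants and Critical Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an additive network of Chen-Fliess series with given nonnegative weights and given growth constants at the nodes, the worst case growth of the generating series between two nodes is studied. First, the optimal pair of growth constants is found for every topology, including countable networks in which each node has finitely many incoming edges. This gives a necessary and sufficient condition for local convergence to hold for all admissible node series. It also strictly lowers the geometric growth constant of Gray, Duffaut Espinosa and Ebrahimi-Fard for every network they consider other than their maximal one. Second, for finite connected networks with symmetric or, more generally, reversible weights, the worst case coefficient of length $n$ is shown to be asymptotic to $Cn^{\beta-1}M^n n!$. The exponent $\beta$ is given by a combinatorial formula in terms of a critical set of edges, and this set is a single edge for generic node constants. Without reversibility, such a law can fail on three nodes.

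## I. Introduction

In a network of nonlinear systems, the effect of an input on a distant output depends both on the components and on how they are wired. Gray and Ebrahimi-Fard [9] proposed studying this dependence without state space models, by placing a Chen-Fliess series [5] at each node. They showed that the map between any two nodes of an additive network again has a generating series. The growth of its coefficients controls how long, and for how large an input, the series is guaranteed to converge. For cascade and unity feedback connections, the optimal geometric growth rates were found by Thitsa and Gray [11]; see also [7]. For additive networks with $m$ nodes, Gray, Duffaut Espinosa and Ebrahimi-Fard [8] proved local convergence with any geometric growth constant strictly above an explicit number $M_{\rm inf}$. This appears to be the best available result for general networks. However, $M_{\rm inf}$ ignores the topology and grows linearly with $m$, even for a ring. The accompanying multiplicative constant is not specified, and nothing is said about the critical rate itself.

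Two improvements of that theorem are given here. The first identifies the exact worst case geometric growth constant $M_j^*$ at each output node $j$, for arbitrary nonnegative weights. The coefficient bound holds at this constant, and its multiplicative constant is just that of node $j$. Up to a factor of two, $M_j^*$ is an explicit local quantity maximized over the ancestors of $j$. The number of nodes plays no role, so the result also decides worst case local convergence for countable networks of finite in-degree. The starting point is the comparison with maximal series used in [8], [11]. It is combined with the supermultiplicativity familiar from renewal sequences [3].

The second improvement determines the worst case coefficients up to asymptotic equivalence when the network is finite, connected and reversible. The correction to geometric growth is always a pure power of the word length, with no logarithmic factors. For $m\ge2$ identical nodes and symmetric weights, the power is rational with denominator at most $m$. The proof writes the comparison system as the gradient ascent of a convex function and studies it in similarity variables, an idea due to Giga and Kohn [6] for semilinear heat equations. Singularity analysis [4] then gives the coefficients. Three earlier lines of work are related. Coefficient asymptotics for a single polynomial differential equation appear in [1], and these cover the maximal network of [8]. Two-component systems with the same type of singular coupling arise in the study of quenching [2]. The limiting direction of gradient *descent* for unbounded convex functions, and its relation to decompositions of bipartite graphs, is treated in [10].

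Section II collects notation and the cited results. Growth constants are the subject of Section III, and critical exponents that of Section IV. Conclusions are drawn in Section V.

## II. Preliminaries

### A. Chen-Fliess series

Let $X^*$ be the set of words over an alphabet $X=\{x_0,x_1,\ldots\}$, and let $|\eta|$ be the length of $\eta\in X^*$. A formal power series $c=\sum_\eta\langle c,\eta\rangle\eta$ generates the *Chen-Fliess series*
$$F_c[u](t)=\sum_{\eta\in X^*}\langle c,\eta\rangle E_\eta[u](t),$$
where $E_\emptyset=1$, $E_{x_i\eta}[u](t)=\int_0^tu_i(\tau)E_\eta[u](\tau)\,d\tau$ and $u_0=1$ [5]. The series $c$ is *locally convergent* with *growth constants* $K,M>0$ if
$$|\langle c,\eta\rangle|\le KM^{|\eta|}|\eta|!,\qquad\forall\eta\in X^*.$$
The *maximal series* for these constants has $\langle c,\eta\rangle=KM^{|\eta|}|\eta|!$ for every $\eta$.

### B. Additive networks

**Definition 1.** An *additive network* consists of a finite or countable set of nodes $V\subseteq\{1,2,\ldots\}$, constants $K_k,M_k>0$ for $k\in V$, and a nonnegative matrix $W$ with finitely many nonzero entries in each row. Node $k$ carries a system $y_k=F_{c_k}[u_k]$ over $X_k=\{x_0,x_k\}$, with input
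$$u_k=v_k+\sum_lW_{kl}y_l.$$
The node series are *admissible* if each $c_k$ has growth constants $K_k,M_k$.

There is an edge from $l$ to $k$ when $W_{kl}>0$. The set $U_j$ of *ancestors* of $j$ consists of $j$ and all nodes with a directed path to $j$. The nodes are called *identical* if $K_k$ and $M_k$ do not depend on $k$. Write
$$\mu_k=\frac{M_k}{K_k},\qquad\kappa_k=\sum_lW_{kl}K_l.$$

The generating series of a network is computed by formal Lie derivatives [9, Theorem 5.1], as follows. Take commuting indeterminates $Y_{k,\eta}$ with $k\in V$ and $\eta\in X_k^*$. On the polynomials in these indeterminates define derivations
$$L_0Y_{k,\eta}=Y_{k,\eta x_0}+Y_{k,\eta x_k}\sum_lW_{kl}Y_{l,\emptyset},\qquad L_iY_{k,\eta}=\delta_{ik}Y_{k,\eta x_k},\quad i\in V.$$
The generating series $d_j$ of $v\mapsto y_j$ is given by
$$\langle d_j,x_{i_1}\cdots x_{i_n}\rangle=L_{i_n}\cdots L_{i_1}Y_{j,\emptyset}\,\Big|_{Y_{k,\eta}=\langle c_k,\eta\rangle}.\tag{1}$$
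Each coefficient involves only finitely many nodes, so (1) is taken as the definition of $d_j$ when $V$ is infinite. The generating series $d_{ji}$ of $v_i\mapsto y_j$ is the restriction of $d_j$ to $X_i^*$.

Set
$$\lambda(x)=\int_0^1\frac{p\,dp}{p+x}=1-x\ln\Big(1+\frac1x\Big),\qquad\lambda(0)=1.$$
The result to be improved is the following.

**Theorem 1** [8, Theorem 4]. *Consider a network with $m$ nodes, weights in $[0,1]$ and admissible node series. Let $\bar K=\max_kK_k$, $\bar M=\max_kM_k$ and $M_{\rm inf}=\bar M/\lambda(m\bar K)$. For each $M>M_{\rm inf}$ there is a $K>0$ such that every $d_{ji}$ has growth constants $K,M$.*

The *maximal network* of [8] is the one with $W_{kl}=1$, $K_k=\bar K$ and $M_k=\bar M$ for all $k,l$.

### C. Singularity analysis

The coefficient of $t^n$ in a power series $f$ is written $[t^n]f$. A *$\Delta$-domain at $T>0$* is a set
$$\{t\in\mathbb C:\ |t|<R,\ t\ne T,\ |\arg(t-T)|>\varphi\}$$
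with $R>T$ and $0<\varphi<\pi/2$.

**Theorem 2** [4, Theorem IV.6 and Corollary VI.1].

(a) *A power series with nonnegative coefficients and radius of convergence $T\in(0,\infty)$ is singular at $t=T$.*

(b) *Let $f$ be holomorphic in a $\Delta$-domain at $T$. If $f(t)\sim A(1-t/T)^{-\omega}$ as $t\to T$ in this domain, where $A,\omega>0$, then $[t^n]f\sim An^{\omega-1}T^{-n}/\Gamma(\omega)$.*

## III. Additive Networks of Chen-Fliess Series: Exact Growth Constants

This section determines the smallest growth constants for $d_{ji}$ that are valid for all admissible node series. The object of study is the *worst case coefficient*
$$a_j(n)=\frac1{n!}\sup\big\{|\langle d_{ji},\eta\rangle|:\ \eta\in X_i^*,\ |\eta|=n,\ (c_k)\text{ admissible}\big\}.$$
The lemma below shows, in particular, that it does not depend on $i$. It is a coefficientwise form of the comparison used in [8], [11], and a proof is included for completeness.

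**Lemma 1.** *Let $z=(z_k)$ be the formal power series solution of*
$$\dot z_k=\mu_kz_k^2\Big(1+\sum_lW_{kl}z_l\Big),\qquad z_k(0)=K_k.\tag{2}$$
*Then $a_j(n)=[t^n]z_j$. The supremum is attained by maximal node series and $\eta=x_0^n$.*

*Proof:* The right side of (1) is a polynomial with nonnegative coefficients in the numbers $\langle c_k,\eta\rangle$. Its modulus is therefore largest for maximal series.

Treat the $z_k$ as indeterminates and substitute $Y_{k,\eta}\mapsto|\eta|!\,\mu_k^{|\eta|}z_k^{|\eta|+1}$. This homomorphism intertwines $L_0$ and $L_i$ with the derivations defined by
$$\bar L_0z_k=\mu_kz_k^2\Big(1+\sum_lW_{kl}z_l\Big),\qquad\bar L_iz_k=\delta_{ik}\mu_kz_k^2.$$
Setting $z_k=K_k$ afterwards produces the coefficients of the maximal series. Both $\bar L_i$ and $\bar L_0-\bar L_i$ preserve the polynomials with nonnegative coefficients. Hence, at $z_k=K_k$,
$$\bar L_{i_n}\cdots\bar L_{i_1}z_j\le\bar L_0^nz_j.$$
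The right side is the $n$-th derivative at $t=0$ of the $j$-th component of the solution of (2). ∎

The same proof bounds the coefficients of $d_j$ on words containing several different input letters. It also shows that all upper bounds below hold for signed weights, once $W_{kl}$ is replaced by $|W_{kl}|$.

For $0<p\le1$ define
$$h_j(p)=\sup_{k\in U_j}M_k\Big(1+\frac{\kappa_k}p\Big),\qquad\gamma_j=h_j(1)=\sup_{k\in U_j}M_k(1+\kappa_k).$$
The first main result can now be stated.

**Theorem 3.** *For every node $j$ of an additive network, the limit $M_j^*=\lim_{n\to\infty}a_j(n)^{1/n}$ exists in $(0,\infty]$ and has the following properties.*

(a) *If $M_j^*<\infty$, then for all admissible node series and all $i$,*
$$|\langle d_{ji},\eta\rangle|\le K_j\,(M_j^*)^{|\eta|}\,|\eta|!,\qquad\forall\eta\in X_i^*.\tag{3}$$
*Neither $K_j$ nor $M_j^*$ can be lowered, even if the other constant is raised.*

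(b) *If $U_j$ is finite, then $M_j^*=1/T_j$, where $T_j$ is the escape time of the subsystem of (2) indexed by $U_j$.*

(c) *In all cases,*
$$\gamma_j\le M_j^*\le\Big(\int_0^1\frac{dp}{h_j(p)}\Big)^{-1}\le2\gamma_j.\tag{4}$$
*In particular, $d_{ji}$ is locally convergent for all admissible node series if and only if $\gamma_j<\infty$.*

*Proof:* Integrating (2) gives
$$z_k=\frac{K_k}{1-s_k},\qquad s_k(t)=M_k\int_0^t\Big(1+\sum_lW_{kl}z_l(\tau)\Big)d\tau.\tag{5}$$
The series $s_k$ has nonnegative coefficients, no constant term, and $[t]s_k=M_k(1+\kappa_k)>0$. Thus $a_k(n)/K_k$ is the sum, over all compositions $n=n_1+\cdots+n_q$, of the products $\prod_e[t^{n_e}]s_k$. Concatenating compositions shows that
$$\frac{a_k(n+n')}{K_k}\ge\frac{a_k(n)}{K_k}\cdot\frac{a_k(n')}{K_k}>0.$$
By Fekete's lemma, the limit $M_k^*$ exists and
$$M_k^*=\sup_{n\ge1}\big(a_k(n)/K_k\big)^{1/n}.\tag{6}$$
This proves (3). For maximal node series, the empty word shows that $K_j$ cannot be lowered, and the words $x_0^n$ show the same for $M_j^*$. So (a) holds.

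If $W_{kl}>0$, then (2) gives $(n+1)a_k(n+1)\ge\mu_kK_k^2W_{kl}\,a_l(n)$, so that $M_k^*\ge M_l^*$. Following paths and taking $n=1$ in (6) yields
$$M_j^*\ge M_k^*\ge M_k(1+\kappa_k),\qquad\forall k\in U_j.\tag{7}$$
This is the first inequality in (4). The last one follows from $h_j(p)\le\gamma_j/p$.

Now let $U_j$ be finite. The equations indexed by $U_j$ form a closed polynomial system, so their formal solution converges near $t=0$. By (7), the smallest radius of convergence among its components is that of $z_j$, namely $1/M_j^*<\infty$. Hence $T_j\ge1/M_j^*$. If the inequality were strict, $z_j$ would be analytic at $1/M_j^*$, contradicting Theorem 2(a). This proves (b).

On $[0,T_j)$ the functions $p_k=K_k/z_k$, $k\in U_j$, satisfy
$$-\dot p_k=M_k\Big(1+\sum_l\frac{W_{kl}K_l}{p_l}\Big),\qquad p_k(0)=1.\tag{8}$$
Their minimum $p$ is locally Lipschitz and decreases from $1$ to $0$. At almost every time, $\dot p=\dot p_k$ for a minimizing index $k$, and so
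$$-\dot p\le h_j(p).\tag{9}$$
Dividing by $h_j(p)$ and integrating gives $T_j\ge\int_0^1dp/h_j(p)$. This is the middle inequality in (4).

Finally, let $U_j$ be infinite with $\gamma_j<\infty$, and fix $n$. Keep only the finitely many nodes from which $j$ can be reached in at most $n$ steps. By the coefficient recursion in (2), this does not change $a_j(n)$. It also does not increase $h_j$. Applying (6) and (4) to the finite network gives
$$a_j(n)\le K_j\Big(\int_0^1\frac{dp}{h_j(p)}\Big)^{-n}.$$
Since $n$ is arbitrary, (4) follows. If $\gamma_j=\infty$, every term of (4) is infinite. ∎

The first corollary compares Theorem 3 with Theorem 1.

**Corollary 1.** *If $M_k\le M$ and $\kappa_k\le\kappa$ for all $k\in U_j$, then $M_j^*\le M/\lambda(\kappa)$. In the setting of Theorem 1, $M_j^*\le M_{\rm inf}$ for each $j$, with equality if and only if the network is maximal.*

*Proof:* The first claim follows from (4) and $h_j(p)\le M(1+\kappa/p)$. Taking $M=\bar M$ and $\kappa=m\bar K$ gives $M_j^*\le M_{\rm inf}$.

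Let $q$ solve $-\dot q=\bar M(1+m\bar K/q)$ with $q(0)=1$. It reaches zero at $t^*=1/M_{\rm inf}$. In the maximal network every $p_k$ equals $q$, so equality holds there.

In general, (9) gives $p_k\ge q$ on $[0,t^*)$ for $k\in U_j$. Then (8) shows that $p_k-q$ is nondecreasing. If $T_j=t^*$, some $p_k$ tends to zero at $t^*$, and therefore $p_k\equiv q$. Comparing derivatives forces $M_k=\bar M$ and, for every node $l$, $W_{kl}=1$, $K_l=\bar K$ and $p_l\equiv q$. The same comparison now applies to every $l$ in place of $k$, so the network is maximal. ∎

For identical nodes, the spectral radius $\rho(W)$ gives a lower bound of the same form. Let $\|W\|_\infty$ denote the largest row sum.

**Corollary 2.** *In a finite strongly connected network with $K_k=K$ and $M_k=M$ for all $k$,*
$$\frac M{\lambda(K\rho(W))}\le M_j^*\le\frac M{\lambda(K\|W\|_\infty)}.$$
*The two bounds coincide when all row sums are equal.*

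*Proof:* The upper bound is Corollary 1. Let $\ell\ge0$ be a left Perron vector of $W$ with $\sum_k\ell_k=1$, and put $\bar p=\sum_k\ell_kp_k$. By (8) and Jensen's inequality,
$$-\dot{\bar p}=M\Big(1+K\rho(W)\sum_l\frac{\ell_l}{p_l}\Big)\ge M\Big(1+\frac{K\rho(W)}{\bar p}\Big).$$
As $\bar p(0)=1$ and $\bar p>0$ on $[0,T_j)$, integration gives $T_j\le\lambda(K\rho(W))/M$. ∎

**Example 1.** For an undirected ring of $m\ge3$ nodes with unit weights and $K_k=M_k=1$, the exact constant is $M_j^*=1/\lambda(2)\approx5.2891$ for every $m$. In contrast, $M_{\rm inf}=1/\lambda(m)>2m$.

The three node network of [8, Example 2] has $(M_k)=(4,3,2)$ and $(\kappa_k)=(5,3,5.25)$, so $h_j(p)=4+20/p$. Without solving any differential equation, (4) gives $24\le M_j^*\le4/\lambda(5)<45.26$, whereas $M_{\rm inf}\approx77.29$. □

**Example 2.** Suppose $U_j$ is finite and contains no directed cycle or self-loop. Then $a_j(n)\sim C_j(M_j^*)^n$ with $C_j>0$, so (3) is sharp up to a constant factor for all word lengths.

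To see this, assume inductively that the claim holds for all nodes with an edge to $j$. Then $s_j(t)\to\infty$ as $t$ increases to the radius of convergence of $s_j$, which is infinite if there are no such nodes. Hence $s_j(T)=1$ at some smaller $T>0$. Since $[t]s_j>0$, one has $\operatorname{Re}s_j(t)<1$ for $|t|\le T$, $t\neq T$. By (5), the only singularity of $z_j$ in $|t|\le T$ is a simple pole at $T$, and the claim follows. □

## IV. Additive Networks of Chen-Fliess Series: Critical Exponents

When there is feedback, $a_j(n)/(M_j^*)^n$ may tend to zero. This section finds its rate of decay for the following class of networks.

**Definition 2.** A network with nodes $1,\ldots,m$ is *connected and reversible* if $W\ne0$, its graph is connected, and there are numbers $\psi_k>0$ such that $\psi_kW_{kl}=\psi_lW_{lk}$ for all $k,l$.

Symmetric weights are reversible with $\psi_k=1$. So are arbitrary positive weights on a tree whose edges run in both directions. In a connected and reversible network, edges are regarded as undirected, self-loops count as edges, and $\operatorname{dist}$ denotes graph distance. By Theorem 3(b), all the $M_j^*$ have a common value $M^*=1/T$.

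Put $w_k=\psi_k/\mu_k$, and $w(P)=\sum_{k\in P}w_k$ for a set of nodes $P$.

**Definition 3.** For a nonempty set of edges $S$, the vector $\alpha^S\in[0,1)^m$ is defined as follows. If no edge of $S$ meets $k$, then $\alpha_k^S=0$. Otherwise, consider the connected component of $k$ in the graph formed by $S$.

- If the component contains an odd cycle or a self-loop, then $\alpha_k^S=1/2$.
- If it is bipartite with sides $P\ni k$ and $Q$, then $\alpha_k^S=w(Q)/(w(P)+w(Q))$.

The second main result is the following.

**Theorem 4.** *For every connected and reversible network there are a nonempty set of edges $S$ and constants $C_j>0$ such that, for every node $j$,*
$$a_j(n)\sim C_j\,n^{\beta_j-1}(M^*)^n,\qquad\beta_j=\max_{k:\,\alpha_k^S>0}\big(\alpha_k^S-\operatorname{dist}(j,k)\big).\tag{10}$$
*Here $S$ consists of the edges $\{k,l\}$ for which $(T-t)z_k(t)z_l(t)$ has a positive limit as $t\uparrow T$.*

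The set $S$ will be called the *critical set*. The proof uses two lemmas, which describe $z$ near $T$ first in real time and then in complex time.

Let $\theta_k=\ln z_k$, $D=\operatorname{diag}(w_1,\ldots,w_m)$ and $\|x\|^2=x\cdot Dx$. By reversibility, (2) is the gradient system
$$D\dot\theta=\nabla\Phi(\theta),\qquad\Phi(\theta)=\sum_k\psi_ke^{\theta_k}+\frac12\sum_{k,l}\psi_kW_{kl}e^{\theta_k+\theta_l}.\tag{11}$$
Write $\Phi(\theta)=\sum_{b\in B}\phi_be^{b\cdot\theta}$ with all $\phi_b>0$. The set $B$ consists of the unit vectors $\mathbf e_k$ and one vector $\mathbf e_k+\mathbf e_l$ for each edge $\{k,l\}$. Each edge is identified with its vector.

**Lemma 2.** *There are a nonempty set of edges $S$ and a vector $\xi\in\mathbb R^m$ such that, with $\alpha=\alpha^S$,*
$$z_k(t)\sim e^{\xi_k}(T-t)^{-\alpha_k}\quad\text{as }t\uparrow T.\tag{12}$$
*Moreover, $b\cdot\alpha\le1$ for all $b\in B$, with equality exactly when $b\in S$, and*
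$$D\alpha=\sum_{b\in S}\phi_be^{b\cdot\xi}\,b.\tag{13}$$

*Proof:* Use $\sigma=-\ln(T-t)$ as the time variable, and let a prime denote $d/d\sigma$. Put $r=\theta'$ and $f_b=\phi_be^{b\cdot\theta-\sigma}$. Then (11) becomes
$$Dr=\sum_{b\in B}f_b\,b,\qquad f_b'=f_b\,(b\cdot r-1).\tag{14}$$

*Step 1: boundedness.* By (8), each $p_k$ is positive, decreasing and concave on $[0,T)$. Its tangent line at $t$ is therefore nonnegative at $T$. This says that $r_k=-(T-t)\dot p_k/p_k$ lies in $(0,1]$. The $f_b$ are positive, and the vectors $b$ are nonzero with nonnegative entries. So (14) shows that the $f_b$ are bounded, and hence so are their derivatives.

*Step 2: convergence of $r$.* The bounded function $H=\frac12\|r\|^2-\sum_bf_b$ satisfies
$$H'=\sum_bf_b\,(b\cdot r-1)^2\ge0.$$
Thus $H'$ is integrable. Since $H''$ is bounded, $H'\to0$.

Let $(\hat r,\hat f)$ be a limit point of $(r,f)$, and let $\hat B=\{b:\hat f_b>0\}$. Then
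$$D\hat r\in\operatorname{span}\hat B,\qquad b\cdot\hat r=1\quad\forall b\in\hat B.$$
For a given $\hat B$ these conditions have at most one solution, because the difference $x$ of two solutions satisfies $x\cdot Dx=0$. So $r$ has finitely many limit points. The limit set of a bounded continuous curve is connected, and therefore $r$ converges to some $\alpha\in[0,1]^m$.

*Step 3: rate of convergence.* By (14), $(\ln f_b)'\to b\cdot\alpha-1$. As $f_b$ is bounded, $b\cdot\alpha\le1$. Define $S=\{b\in B:b\cdot\alpha=1\}$. There is an $\epsilon>0$ such that $f_b=O(e^{-2\epsilon\sigma})$ for all $b\notin S$.

Let $g=r-\alpha$. For $b\in S$ one has $b\cdot r-1=b\cdot g$. Hence, for some $C>0$,
$$\tfrac12\big(\|g\|^2\big)'=\sum_{b\in S}f_b\,(b\cdot g)^2+\sum_{b\notin S}f_b\,(b\cdot g)(b\cdot r-1)\ge-Ce^{-2\epsilon\sigma}.$$
Integrating from $\sigma$ to $\infty$ and using $g\to0$ gives $\|g(\sigma)\|^2\le(C/\epsilon)e^{-2\epsilon\sigma}$. Thus $g$ is integrable, and $\theta-\alpha\sigma$ has a finite limit $\xi$. This is (12). It follows that $f_b\to\phi_be^{b\cdot\xi}>0$ for $b\in S$, and (13) is the limit of (14).

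*Step 4: identification of $\alpha$.* Since $z$ is unbounded, $\alpha\ne0$, and so $S\ne\emptyset$ by (13). That equation also shows that $\alpha_k>0$ if and only if $b_k>0$ for some $b\in S$.

Suppose $\alpha_k=1$, and choose an edge $\{k,l\}$. From $\alpha_k+\alpha_l\le1$ it follows that $l\ne k$, that $\alpha_l=0$, and that this edge lies in $S$. The last fact implies $\alpha_l>0$, a contradiction. Hence every $\alpha_k<1$, and $S$ contains only edges.

Along each edge of $S$ the two values of $\alpha$ sum to one. On a component with an odd cycle or a self-loop, they must all be $1/2$. On a bipartite component, they equal some $a$ on $P$ and $1-a$ on $Q$. Each edge of this component has one end in $P$ and one in $Q$. Summing the coordinates of (13) over $P$ and over $Q$ therefore gives $a\,w(P)=(1-a)\,w(Q)$. So $\alpha=\alpha^S$. ∎

**Lemma 3.** *The functions $z_k$ extend holomorphically to a $\Delta$-domain at $T$, and (12) holds as $t\to T$ in this domain.*

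*Proof:* After $r$ is eliminated, (14) is an autonomous polynomial system for $f$. By the preceding proof, $f(\sigma)$ tends to an equilibrium $f^*$ of this system. A solution starting at a sufficiently small distance $\delta$ from $f^*$ is holomorphic on a complex time disc of radius $\pi$ and stays within $O(\delta)$ of $f^*$ there. This follows from Gronwall's inequality along the radii of the disc.

Apply this fact at every real $\sigma\ge\sigma_0$, with $\sigma_0$ large. The resulting extensions agree on overlapping discs by the identity theorem. So $f$, $r$ and the primitive $\theta$ of $r$ extend to the half-strip $\operatorname{Re}\sigma>\sigma_0$, $|\operatorname{Im}\sigma|<\pi$. There $r\to\alpha$ uniformly as $\operatorname{Re}\sigma\to\infty$. Integrating along vertical segments shows that $\theta-\alpha\sigma\to\xi$ uniformly as well. The map $t=T-e^{-\sigma}$ sends the half-strip biholomorphically onto a disc about $T$ slit along $[T,\infty)$. Thus $z$ extends to this slit disc and satisfies (12) in it.

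It remains to continue $z$ across the rest of the circle $|t|=T$. The series $s_k$ in (5) has nonnegative coefficients and is less than one on $[0,T)$. It therefore converges uniformly on $|t|\le T$, with $s_k(T)\le1$. Since $[t]s_k>0$, one has $\operatorname{Re}s_k(t)<1$ on this closed disc except possibly at $T$. So $z$ is bounded inside the disc near each boundary point $t_0\ne T$. Cauchy's existence theorem for (2) gives a uniform radius of analyticity for bounded initial data, and hence continues $z$ across $t_0$. Covering the remaining compact arc by finitely many such neighborhoods yields a $\Delta$-domain. ∎

*Proof of Theorem 4:* Take $S$ and $\alpha$ from Lemma 2. The description of $S$ in the theorem follows from that lemma. Let $\nu_j$ be the distance from $j$ to the set $\{k:\alpha_k>0\}$. Let $\omega_j$ be the largest $\alpha_k$ among the nodes at distance $\nu_j$ from $j$. As the positive $\alpha_k$ lie in $(0,1)$, it follows that $\beta_j=\omega_j-\nu_j$. All estimates below are for $t\to T$ in the domain of Lemma 3.

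First, the derivative $z_j^{(q)}$ is bounded whenever $q<\nu_j$. For $q=0$ this is (12). For $q\ge1$, equation (2) expresses $z_j^{(q)}$ as a polynomial in derivatives of order at most $q-1$ of $z_j$ and of its neighbors $z_l$. These neighbors have $\nu_l\ge\nu_j-1>q-1$, so induction on $q$ applies.

Next, there are constants $A_j>0$ such that
$$z_j^{(\nu_j)}(t)\sim A_j(T-t)^{-\omega_j}.\tag{15}$$
For $\nu_j=0$ this is again (12). For $\nu=\nu_j\ge1$, differentiate (2) a total of $\nu-1$ times and use the bounds just proved to get
$$z_j^{(\nu)}=\mu_jz_j^2\sum_{l:\,\nu_l=\nu-1}W_{jl}\,z_l^{(\nu-1)}+O(1).$$
Here $z_j\to e^{\xi_j}>0$, and $\omega_j$ is the largest $\omega_l$ among the neighbors appearing in the sum. The leading constants are all positive, so they do not cancel. Thus (15) follows by induction on $\nu$.

Applying Theorem 2(b) to (15) and using Lemma 1 gives
$$(n+1)\cdots(n+\nu_j)\,a_j(n+\nu_j)\sim\frac{A_j}{\Gamma(\omega_j)}\,n^{\omega_j-1}\,T^{-n-\omega_j},$$
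which is (10). ∎

For identical nodes and symmetric weights, the exponents lie in a finite set that does not depend on the sizes of the weights.

**Corollary 3.** *Consider a connected network of $m\ge2$ identical nodes with symmetric $W$. Every $\beta_j$ is a rational number with denominator at most $m$, and $1/2\le\max_j\beta_j\le1-1/m$. In particular, there is a constant $C$ such that for all admissible node series*
$$|\langle d_{ji},\eta\rangle|\le C\,|\eta|^{-1/m}(M^*)^{|\eta|}\,|\eta|!,\qquad\eta\ne\emptyset.$$
*The exponent $1/m$ is optimal in this class. As $m$ varies, every rational number in $(0,1)$ occurs as some $\beta_j$.*

*Proof:* All the $w_k$ are equal, so the first claims follow from Definition 3 and (10). Now take the complete bipartite graph with sides $P,Q$ and unit weights. The solution of (2) is invariant under the automorphisms of the graph, and hence so is $S$. These automorphisms act transitively on the edges, so $S$ contains every edge. Thus $\beta_j=|Q|/m$ for $j\in P$. The choice $|P|=1$ gives $\beta_j=1-1/m$. ∎

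**Example 3.** In the maximal network all the $z_k$ coincide, so $\alpha_k=1/2$. Equation (13) gives $e^{2\xi_k}=\bar K/(2m\bar M)$, and therefore
$$a_j(n)\sim\sqrt{\frac{\bar KM_{\rm inf}}{2\pi m\bar M\,n}}\;M_{\rm inf}^n.$$
This case reduces to one scalar equation and is also covered by [1]. The factor $n^{-1/2}$ is consistent with the ratio estimates at $n=50$ in [8, Table I], which are all close to $\sqrt{49/50}\,M_{\rm inf}$. □

The large critical sets in these examples come from symmetry. The next theorem shows that they are exceptional.

**Theorem 5.** *Fix the weights of a connected and reversible network and the ratios $\mu_k=M_k/K_k$. For Lebesgue almost every $(K_1,\ldots,K_m)\in(0,\infty)^m$, the critical set is a single edge $\{k,l\}$, possibly a self-loop. In that case*
$$\beta_j=\max\Big\{\frac{w_l}{w_k+w_l}-\operatorname{dist}(j,k),\ \ \frac{w_k}{w_k+w_l}-\operatorname{dist}(j,l)\Big\}.$$

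*Proof:* The system (11) is fixed, and only its initial point $\theta(0)=(\ln K_k)$ varies. Fix a set $S$ of at least two edges. It suffices to show that the initial points with critical set $S$ form a null set.

Let $\theta,\tilde\theta$ be two such solutions, with escape times $T,\tilde T$ and limits $\xi,\tilde\xi$ as in Lemma 2. Both have the exponent vector $\alpha^S$. Subtracting their equations (13) and pairing with $\xi-\tilde\xi$ gives
$$\sum_{b\in S}\phi_b\big(e^{b\cdot\xi}-e^{b\cdot\tilde\xi}\big)\big(b\cdot\xi-b\cdot\tilde\xi\big)=0.$$
Every term is nonnegative, so $b\cdot\xi=b\cdot\tilde\xi$ for all $b\in S$. Two distinct edge vectors are linearly independent. Hence all the possible limits $\xi$ lie in one affine subspace of dimension at most $m-2$.

Since $\Phi$ is convex,
$$\frac d{d\tau}\,\tfrac12\big\|\theta(T-\tau)-\tilde\theta(\tilde T-\tau)\big\|^2=-(\theta-\tilde\theta)\cdot\big(\nabla\Phi(\theta)-\nabla\Phi(\tilde\theta)\big)\le0.$$
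By (12), the norm on the left tends to $\|\xi-\tilde\xi\|$ as $\tau\downarrow0$. Consequently,
$$\big\|\theta(T-\tau)-\tilde\theta(\tilde T-\tau)\big\|\le\|\xi-\tilde\xi\|,\qquad0<\tau<\min(T,\tilde T).$$

Fix an integer $N\ge1$, and consider the solutions with critical set $S$ and $T>1/N$. For them, $\theta(T-1/N)$ is a Lipschitz function of $\xi$. The point $\theta(0)$ is recovered by running the smooth flow of (11) backward for time $T-1/N$. So $\theta(0)$ is a locally Lipschitz function of $(\xi,T)$, which ranges over a subset of an affine space of dimension at most $m-1$. These initial points therefore form a null set in $\mathbb R^m$. Taking the union over $N$ proves the first claim, and the formula for $\beta_j$ is (10). ∎

The last example shows that reversibility cannot simply be dropped from Theorem 4.

**Example 4.** Consider the directed triangle with $W_{k,k+1}=1$, indices being taken modulo 3, and all other weights zero. Let $M_k=K_k$, where $K_1,K_2,K_3$ are not all equal. Then $\dot z_k=z_k^2(1+z_{k+1})$, and the three nodes have the same constant $M^*=1/T$. The claim is that no $C_k>0$ and $\beta_k\in\mathbb R$ satisfy $a_k(n)\sim C_kn^{\beta_k-1}T^{-n}$ for all three $k$.

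Suppose otherwise, and put $\tau=T-t$. Summing the series shows that $z_k=O(|\ln\tau|)$ if $\beta_k\le0$. If $\beta_k>0$, it shows that
$$z_k\sim A_k\tau^{-\beta_k},\qquad\dot z_k\sim\beta_kA_k\tau^{-\beta_k-1}$$
for some $A_k>0$. An unbounded component satisfies $1/z_k(t)=\int_t^T(1+z_{k+1})$. So the three components cannot all be $O(|\ln\tau|)$, and some $\beta_k$ is positive.

For any such $k$, the bound $\int_0^Tz_k\le1/K_{k-1}$ forces $\beta_k<1$. Then
$$1+z_{k+1}=\dot z_k/z_k^2\sim(\beta_k/A_k)\,\tau^{\beta_k-1},$$
so that $\beta_{k+1}=1-\beta_k>0$ and $A_kA_{k+1}=\beta_k$. Going around the triangle gives $\beta_k=1/2$ and $\tau z_kz_{k+1}\to1/2$ for all $k$.

The differences $\delta_k=1/z_k-1/z_{k+1}$ solve the linear system $\dot\delta_k=z_{k+1}z_{k+2}\,\delta_{k+1}$ with nonzero initial data. Hence $R=\sum_k\delta_k^2$ never vanishes. From $\sum_k\delta_k=0$ it follows that $\sum_k\delta_k\delta_{k+1}=-R/2$. Therefore $\tau\dot R=(-\frac12+o(1))R$, and so $R=\tau^{1/2+o(1)}$. On the other hand, $1/z_k=O(\tau^{1/2})$ gives $R=O(\tau)$, a contradiction. □

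## V. Conclusions

The optimal worst case growth constants were determined for additive networks of Chen-Fliess series with nonnegative weights and finite in-degrees. They depend only on the ancestors of the output node, and local convergence is guaranteed exactly when $M_k(1+\kappa_k)$ is bounded over those ancestors. For finite, connected and reversible networks, the worst case coefficients follow a pure power law on top of their geometric growth. Its exponent is read off from a critical set of edges, which is generically a single edge.

Two questions are left open. One is how to locate the critical set without integrating (2). The other is what replaces the power law in nonreversible networks such as the directed triangle.
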